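# Exact Discretization of Non-linear Causal Models: Existence, Universality and the Number of Cut Points

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether the continuous variables of a causal model can be binned so that the result is exactly Markov and faithful to the original graph. Discretizations that preserve the model are known when every continuous variable is a leaf. If a continuous variable has children, dependence leaks through its bins, and existing methods bound or correct this error. We show that, under a completeness condition, the error can be made zero on every DAG, using bins that are finite unions of intervals. The condition also holds in almost every linear Gaussian model with discrete latent confounders. It is equivalent to a stronger property: every nearly uniform table that obeys two elementary independence constraints is the table of some discretization. Binning can therefore also reverse edges or create any discrete latent structure. Finally, we bound the number of cut points that a typical model needs from both sides. For a chain of $n$ variables with $k$ bins each, it is $k^n-O(nk^2)$.

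## 1. Introduction

Many tools for causal discovery operate on contingency tables, so continuous data are often discretized first. Their guarantees then require the discretized variables to be Markov and faithful to the causal graph. This is not automatic, because conditioning on a bin of a separator is weaker than conditioning on its value.

One line of research selects bins by a score (Friedman & Goldszmidt, 1996; Monti & Cooper, 1998). Another controls the error as the bins shrink (Liu et al., 2024; Zhou & Zhang, 2026). Sun et al. (2025) prove that thresholding only the middle variable of a Gaussian chain always destroys its conditional independence, and they design a corrected test.

Exact results are available for measurement models. Allman et al. (2009) find cut points that preserve linear independence. Chen et al. (2025) use completeness to obtain full-rank discretizations, to which they apply the tensor rank condition of Chen et al. (2024). Their argument that the Markov property survives (Proposition 4.7) uses purity, meaning that no observed variable has a child. Their Lemma 4.8 is stated without purity but relies on that argument.

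This raises a question: **does completeness give an exact discretization when continuous variables cause one another?** We show that it does. The dependence left inside the bins of a separator can be cancelled by a joint choice of the bins of all variables.

We make three contributions.

1. We characterize the models in which discretization attains every admissible table near the uniform one (Theorem 3.4). They include complete models and almost all Gaussian models (Theorem 3.3).
2. We deduce that exact discretizations exist (Theorem 4.1), and we determine which other graphs discretization can produce (Corollary 4.2).
3. We give upper and lower bounds on the number of cut points in typical models. They differ by the number of parameters of the discrete network (Theorem 4.3).

## 2. Non-linear Causal Models and Their Discretizations

Let $\mathcal G$ be a DAG on $(\mathbf L,\mathbf X)$ with no edge from $\mathbf X$ to $\mathbf L$. The latent vector $\mathbf L$, which may be empty, has finitely many states. Its law is positive and Markov to its subgraph. The real variables $X_1,\dots,X_n$ are listed in topological order. Write $\mathrm{pa}(v)$ and $\mathrm{lp}(v)$ for the observed and latent parents of $X_v$, and $Pa(X_v)$ for both together. A *model* is a law

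$$\mathbb P(l)\prod_{v=1}^n p_v(x_v\mid x_{\mathrm{pa}(v)},l_{\mathrm{lp}(v)}),$$

where the $p_v$ are conditional Lebesgue densities.

**Definition 2.1 (Exact discretization).** A *discretization* consists of right-continuous maps $q_v:\mathbb R\to[k_v]$ with finitely many jumps, called *cut points*. Put $\tilde X_v=q_v(X_v)$. Its *table* is $\mathbb P(\tilde{\mathbf X}\mid\mathbf L)$. It is *exact* if $(\mathbf L,\tilde{\mathbf X})$ has a positive law that is Markov and faithful to $\mathcal G$.

For $S\subseteq[n]$, let $\mathrm{an}(S)$ be its observed ancestors, including $S$. Let $\Lambda(S)$ be the latent variables with a child in $\mathrm{an}(S)$, and let $\Omega_S$ be their joint state space, a singleton if there are none. Write $u\sim v$ if $\mathrm{an}(u)\cap\mathrm{an}(v)\ne\emptyset$. *Connected* sets, which are nonempty, and *components* refer to this relation.

**Definition 2.2 (Admissible table).** A conditional law $Q(\mathbf Y\mid\mathbf L)$ on $\prod_v[k_v]$ is *admissible* if, for every $S$:

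- (a) the law of $Y_S$ given $\mathbf L=l$ depends only on $l_{\Lambda(S)}$;
- (b) the subvectors indexed by the components of $S$ are independent given $\mathbf L$.

Every discretization has an admissible table, and so does every discrete Bayesian network on $\mathcal G$. For connected $S$, $a\in\Omega_S$ and $j\in\prod_{v\in S}[k_v-1]$, define the *moment*

$$\mu_{S,a,j}=\mathbb E_Q\Big[\prod_{v\in S}\big(1\{Y_v=j_v\}-1/k_v\big)\,\Big|\,a\Big].$$

Let $I$ be the set of these indices. Its size is

$$D=D(k_1,\dots,k_n)=\sum_{S\text{ connected}}|\Omega_S|\prod_{v\in S}(k_v-1).$$

The next lemma is a version of the parametrization of Drton & Richardson (2008).

**Lemma 2.3.** *An admissible table is a polynomial function of its moments. Every sufficiently small vector in $\mathbb R^D$ is the moment vector of an admissible table, and $0$ corresponds to the uniform table.*

*Proof.* The functions $1$ and $1\{y=j\}-1/k_v$, $j<k_v$, form a basis of the functions on $[k_v]$. So signed tables of total mass one correspond affinely to their moments over all nonempty sets $S$. Conditions (a) and (b) say that each such moment depends only on $l_{\Lambda(S)}$ and is the product of the moments over the components of $S$. Small moments give a positive table. ∎

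**Goal.** We aim to decide when an exact discretization exists and how many cut points it needs.

## 3. Attainable Tables under Completeness

### 3.1. Background

Some condition is needed, even for smooth positive densities.

**Example 3.1 (No exact discretization).** On $[0,1]^3$, take the chain $X_1\to X_2\to X_3$ with density $c(x_1,x_2)c(x_2,x_3)$, where $c(x,z)=1+\frac12(2x-1)(2z-1)$. The probabilities of $\tilde X_1=i$ and of $\tilde X_3=j$ given $X_2=z$ are affine in $z$, with slopes $\alpha_i$ and $\beta_j$. Given $\tilde X_2$, the two events have covariance $\alpha_i\beta_j\operatorname{Var}(X_2\mid\tilde X_2)$. The Markov property therefore forces $\tilde X_1$ or $\tilde X_3$ to be independent of $\tilde X_2$, which violates faithfulness.

The dependence in this example has finite rank. To exclude that, call a function on $\mathbb R^S$ *decomposable* if it is a finite sum of products $f(x_A)g(x_{S\setminus A})$ with $\emptyset\ne A\ne S$. The set $A$ may vary between terms, so this means finite partition rank (Naslund, 2020). For $|S|=1$, only zero is decomposable.

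**Condition 3.2 (Partition completeness).** For every connected $S$, no nontrivial linear combination of the distribution functions $x\mapsto\mathbb P(X_S\le x\mid a)$, $a\in\Omega_S$, is decomposable.

Under purity, the connected sets are singletons. Condition 3.2 is then the linear independence that Chen et al. (2025) derive from completeness.

### 3.2. General Results

**Theorem 3.3 (Sufficient conditions).** *Condition 3.2 holds in each of the following cases.*

*(a) Every $X_v$ is complete for its parents: for bounded $g$, $\mathbb E[g(Pa(X_v))\mid X_v]=0$ a.s. implies $g=0$ a.s.*

*(b) Given each $l$, $\mathbf X$ is a nondegenerate Gaussian vector with $\operatorname{Cov}(X_u,X_v\mid l)\neq0$ whenever $u\sim v$. In addition, for each $v$, distinct states in $\Omega_{\{v\}}$ give distinct laws of $X_v$.*

Case (a) is the completeness condition of Chen et al. (2025), applied to the whole parent set. Case (b) holds for almost all parameters of a linear Gaussian model whose intercepts depend on the latent parents. It needs a separate proof, because such a model violates (a) when a variable has two continuous parents.

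**Theorem 3.4 (Universality).** *The following are equivalent.*

*(i) The model satisfies Condition 3.2.*

*(ii) For every $k\ge2$, every admissible table on $[k]^n$ that is sufficiently close to uniform is the table of a discretization.*

*Proof sketch.* Moments are multilinear in the centered indicators of the bins. Condition 3.2 lets us solve all the moment equations at once with signed step functions in place of these indicators. For small moments, the solutions are small enough to define randomized bins. A fair division theorem then removes the randomization. Full proofs are in Appendix B.

## 4. Application to Causal Structure

### 4.1. Existence of Exact Discretizations

**Theorem 4.1.** *Suppose the model is faithful to $\mathcal G$ and satisfies Condition 3.2. For every $k\ge3$, it has an exact discretization with $k$ bins per variable in which every matrix $\mathbb P(\tilde X_v\mid Pa(\tilde X_v))$ has full rank. If $\mathbf L$ is empty, this also holds for $k=2$.*

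This gives the Markov, faithfulness and full-rank properties that Lemma 4.8 of Chen et al. (2025) needs from the discretization, without purity.

### 4.2. Spurious Structures

Theorem 3.4 also shows that a perfect discrete fit does not certify the graph.

**Corollary 4.2.** *Assume Condition 3.2 and fix $k\ge2$.*

*(a) Let $\mathbf L$ be empty and let $\mathcal H$ be any DAG on $\mathbf X$. Some $k$-bin discretization is Markov and faithful to $\mathcal H$ if and only if every pair with a common ancestor in $\mathcal H$ has one in $\mathcal G$.*

*(b) Suppose $u\sim v$ for all $u,v$. For every law $Q$ on $[k]^n$, some discretization has the law obtained from $Q$ by applying an invertible channel to each coordinate. Each of its marginal probability tensors has the same rank as that of $Q$.*

*Proof.* (a) Under the stated inclusion, networks on $\mathcal H$ are admissible for $\mathcal G$. Almost all of them are faithful (Meek, 1995), so Theorem 3.4 applies to a faithful one near uniform. Conversely, $u\not\sim v$ makes $\tilde X_u$ and $\tilde X_v$ independent. Faithfulness then excludes a common ancestor in $\mathcal H$.

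(b) Every table that is constant in $l$ is admissible. Keep each coordinate of $Q$ with probability $\eta>0$ and otherwise redraw it uniformly. This channel is invertible, and the resulting law tends to uniform as $\eta\to0$. ∎

For example, a Gaussian chain with no latent variables can be binned into an exact discrete latent structure model with any prescribed latent graph and measurement graph.

### 4.3. The Cost of Exactness

By an increasing change of variables, we may take $\mathbf X\in[0,1]^n$. Fix $\mathcal G$ and $\mathbb P(\mathbf L)$. Conditional independence is closed under total variation limits (Lauritzen, 2024), so the models form a complete metric space. A property is *typical* if it holds on a dense $G_\delta$ subset.

Put $D=D(k,\dots,k)$. Let $r_v$ be the number of joint states of $\mathrm{lp}(v)$, so that the tables $\mathbb P(\tilde X_v\mid Pa(\tilde X_v))$ have

$$d=\sum_v(k-1)k^{|\mathrm{pa}(v)|}r_v$$

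free parameters. Cut points are counted over all variables together.

**Theorem 4.3 (Number of cut points).** *A typical model has the following properties for every $k\ge2$.*

*(i) Every discretization with $k$ nonempty bins per variable for which $(\mathbf L,\tilde{\mathbf X})$ is Markov to $\mathcal G$ has at least $D-d$ cut points.*

*(ii) Every admissible table sufficiently close to uniform is attained with at most $D$ cut points. The uniform table itself needs $D$.*

*In particular, typical models satisfy Condition 3.2, and for them the discretization of Theorem 4.1 can be chosen with at most $D$ cut points.*

For a chain without latent variables, $D=k^n-1$ and $d=(k-1)(1+(n-1)k)$. The least number of cut points in an exact discretization is therefore $k^n-O(nk^2)$. Under purity, $D=d$ and the lower bound vanishes.

Exactness can also force a loss of resolution that no number of bins repairs.

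**Proposition 4.4.** *The chain with density proportional to $e^{x_1x_2+x_2x_3}$ on $[0,1]^3$ satisfies the hypothesis of Theorem 3.3(a). If $\tilde X_1\perp\!\!\!\perp\tilde X_3\mid\tilde X_2$, then for $v=1$ or $v=3$,*

$$\inf_g\int_0^1|x-g(q_v(x))|\,dx\ge\tfrac1{48}.$$

*Proof.* Completeness follows from uniqueness of Laplace transforms. For $v=1,3$, the density $p(x\mid z)\propto e^{xz}$ of $X_v$ given $X_2=z$ lies in $[\frac12,2]$. Hence $|\partial_zp|\le2$ and $\partial_z\mathbb E[X_v\mid z]=\operatorname{Var}(X_v\mid z)\ge\frac1{24}$.

Suppose $g_1$ and $g_3$ both had error below $\frac1{48}$. Then both functions $\mathbb E[g_v(\tilde X_v)\mid z]$ would be strictly increasing in $z$. So $g_1(\tilde X_1)$ and $g_3(\tilde X_3)$ would be positively correlated in every nonempty bin of $X_2$. ∎

## 5. A Worked Example

Let $X_1\to X_2\to X_3$ be standard Gaussian with both edge correlations equal to $\rho\in(0,1)$. For $t>0$, put

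$$Y_1=\operatorname{sign}X_1,\qquad Y_2=\operatorname{sign}X_2,\qquad Y_3=\operatorname{sign}(X_3)\operatorname{sign}(t-|X_3|).$$

The law of $\mathbf Y$ is invariant under a global sign change. With $r_{uv}=\mathbb E[Y_uY_v]$, it follows that $Y_u\perp\!\!\!\perp Y_v\mid Y_w$ exactly when $r_{uv}=r_{uw}r_{vw}$. All $|r_{uv}|<1$, and $r_{12}>0$.

Let $a(x)=\mathbb E[Y_2\mid X_3=x]=2\Phi(\alpha x)-1$ and $b(x)=\mathbb E[Y_1\mid X_3=x]=2\Phi(\beta x)-1$, where $0<\beta<\alpha$. Then

$$r_{23}(t)=2\int_0^\infty\operatorname{sign}(t-x)\,a(x)\,d\Phi(x),$$

and $r_{13}(t)$ is the same integral with $b$. Both increase from negative to positive values. The ratio $a/b$ is strictly decreasing on $(0,\infty)$, because $a'/b'$ is and $a(0)=b(0)=0$. Hence $r_{23}>0$ at the zero $t_0$ of $r_{13}$.

The difference $r_{13}-r_{12}r_{23}$ is negative at $t_0$. It is positive as $t\to\infty$, because increasing functions of $X_2$ are positively correlated on each half-line. So it vanishes at some $t_1>t_0$.

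At $t_1$, the discretization is exact for the chain. At $t_0$, it is Markov and faithful to the collider $Y_1\to Y_2\leftarrow Y_3$.

## 6. Conclusion

Under partition completeness, a faithful causal model has exact discretizations on any DAG. They can require exponentially many cut points, and other discretizations fit wrong graphs equally well.

These are population-level existence results. The bins depend on the distribution, and we give no lower bound on the strength of the dependence they retain. We do not treat discrete children of continuous variables. The lower bound on cut points concerns typical models, and we have not proved it for Gaussian ones.

## A. Related Works

**High-rank forms.** Over algebraically closed fields, forms of high rank specialize to all small forms (Kazhdan & Ziegler, 2020; Bik et al., 2021). Chen & Ye (2026) study multilinear varieties over infinite fields. Lemma B.1 is an instance of this principle. We prove it directly because we need real solutions and forms on overlapping sets of variables. Freezing finitely many values to expose a decomposition is in the spirit of Bik et al. (2019). The singular-point argument in B.3 is standard (Ananyan & Hochster, 2020).

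**Fair division.** Removing randomization from a decision rule goes back to Dvoretzky et al. (1951). The configuration space in B.5 is the usual one for necklace splitting (Alon, 1987).

**Typicality.** Boeken et al. (2024) show that faithfulness is typical in total variation. We use the same topology.

## B. Proofs

**Notation.** Let $\mathcal U$ be the space of right-continuous step functions on $\mathbb R$ that vanish near $+\infty$. Put

$$T_{S,a}\big((f_v)_{v\in S}\big)=\mathbb E\Big[\prod_{v\in S}f_v(X_v)\,\Big|\,a\Big].$$

A *form of type* $S\neq\emptyset$ is a multilinear map $\mathcal U^S\to\mathbb R$. It is *decomposable* if it is a finite sum of products of two forms whose types partition $S$. A family of forms is *free* if, for each $S$, its members of type $S$ are linearly independent modulo decomposable forms. The functions $1_{(-\infty,t)}$ are a basis of $\mathcal U$, so Condition 3.2 says that the family $\{T_{S,a}:S\text{ connected},\ a\in\Omega_S\}$ is free.

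A *configuration* is an array $f=(f_v^i)_{v\in[n],\,i\in[m]}$ in $\mathcal U$. For $T$ of type $S$ and $i\in[m]^S$, write $T(f^i)=T((f_v^{i_v})_{v\in S})$.

A *grid model* on $[0,1]^n$ has each $p_v$ constant on products of cells of length $1/M$. Grid models with arbitrarily large $M$ are dense in total variation. Indeed, the dyadic cell averages of $p_v$ are conditional densities that converge to $p_v$ almost everywhere, and Scheffé's lemma applies to their product.

### B.1. An Algebraic Lemma

**Lemma B.1.** *For every finite free family $\mathcal F$ and every $m$, the values $T(f^i)$, over all $T\in\mathcal F$ and all $i$, can be prescribed arbitrarily.*

*Proof.* We use induction on $n$, the case $n=0$ being empty. Let $\mathcal F'$ consist of the members whose type omits $n$. Extend it to a free family $\mathcal B$ that contains, for each nonempty $S\subseteq[n-1]$, a basis of the forms of type $S$ modulo decomposable ones.

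By induction on $|S|$, every form of type $S\subseteq[n-1]$ is a linear combination of *monomials*: products of members of $\mathcal B$ whose types partition $S$. By the induction hypothesis, the values of any finitely many members of $\mathcal B$ can be prescribed.

Call a configuration $f$ of the first $n-1$ variables *feasible* if it gives $\mathcal F'$ the required values. A *row* is a pair $r=(T,i)$, where $T\in\mathcal F$ has type $S\cup\{n\}$, $S\subseteq[n-1]$ and $i\in[m]^S$. It defines a linear functional $\ell_r^f(g)=T(f^i,g)$. If these functionals are independent for some feasible $f$, we can solve for $f_n^1,\dots,f_n^m$ and finish. Suppose they never are.

Choose a feasible $f$ that maximizes the dimension $\rho$ of their span. Choose $g_1,\dots,g_\rho$ so that the matrix $(\ell_r^f(g_s))$ has rank $\rho$, and take $c\ne0$ in its left kernel. Let $\mathcal B_0\subseteq\mathcal B$ be a finite set containing $\mathcal F'$ and all factors needed to expand the forms $T(\cdot,g_s)$.

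Any configuration $f'$ that gives $\mathcal B_0$ the same values as $f$ is feasible and has the same matrix. By maximality of $\rho$, every column $(\ell_r^{f'}(g))_r$ lies in the column span of that matrix. Hence

$$\sum_rc_r\,\ell_r^{f'}(g)=0\qquad\text{for all }g\in\mathcal U.\tag{1}$$

Among the rows with $c_r\neq0$, choose $(T_0,i_0)$ whose type $S\cup\{n\}$ has the largest size. Put $T^*=\sum_Tc_{(T,i_0)}T$, summing over the members of that type. By freeness, $T^*$ is not decomposable. If $S=\emptyset$, then (1) says $T^*=0$, a contradiction.

Otherwise, fix $g$ and expand every $T(\cdot,g)$ in monomials. Equation (1) becomes a polynomial identity in the freely prescribable values of finitely many members of $\mathcal B\setminus\mathcal B_0$. Consider a monomial of type $S$ with no factor in $\mathcal B_0$, evaluated at $i_0$. By maximality of $|S|$, only rows of type $S\cup\{n\}$ and index $i_0$ contribute this product of indeterminates. Its coefficient in the expansion of $T^*(\cdot,g)$ is therefore zero. Thus

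$$T^*(\cdot,g)=\sum_{\beta\in\mathcal B_0,\ \mathrm{type}(\beta)\subseteq S}\beta\cdot U_\beta^g,$$

where $U_\beta^g$ is a form of type $S\setminus\mathrm{type}(\beta)$, or a scalar if that set is empty. The linear map $(U_\beta)\mapsto\sum\beta U_\beta$ has a linear right inverse on its image. So the $U_\beta^g$ can be taken linear in $g$. Then $T^*$ is decomposable, a contradiction. ∎

### B.2. Proof of Theorem 3.4

**(i) ⇒ (ii).** Apply Lemma B.1 with $[m]$ identified with $I$. It gives functions $e_v^\iota\in\mathcal U$ such that $T_{S,a}((e_v^{\iota_v})_{v\in S})$ equals $1$ if all $\iota_v$ are the same index of the form $(S,a,j)$, and $0$ otherwise.

Let $\mu$ be the target moment vector. For $\iota=(S,a,j)$, choose numbers $s_{\iota,v}$, $v\in S$, with product $\mu_\iota$ and absolute values $|\mu_\iota|^{1/|S|}$. For $y<k$, put

$$f_v^y=\sum_{\iota=(S,a,j):\ v\in S,\ j_v=y}s_{\iota,v}\,e_v^\iota .$$

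Multilinearity gives $T_{S,a}(f^j)=\mu_{S,a,j}$. For small $\mu$,

$$K_v(y\mid x)=\tfrac1k+f_v^y(x)\quad(y<k),\qquad K_v(k\mid x)=\tfrac1k-\sum_{y<k}f_v^y(x)$$

defines a probability kernel. Draw each $Y_v$ from $K_v(\cdot\mid X_v)$, independently given $(\mathbf L,\mathbf X)$. The table of $\mathbf Y$ is admissible and has moments $\mu$, so it is the target.

It remains to remove the randomization. Stromquist & Woodall (1985) prove the following. For finitely many atomless finite measures on an interval and any $\alpha\in[0,1]$, some finite union of intervals carries the fraction $\alpha$ of each measure.

Fix $v$ and consider the measures $\mathbb P(X_v\in dx,\ Y_{[n]\setminus v}=y\mid l)$ for all $y$ and $l$. On each interval where $K_v$ is constant, apply the theorem $k-1$ times, each time to the part not yet assigned. This splits the interval in the proportions $K_v$ for all the measures at once. The resulting $q_v(X_v)$ can replace $Y_v$ without changing the table. Do this for $v=1,\dots,n$ in turn.

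**(ii) ⇒ (i).** Suppose $\sum_ac_aT_{S,a}$ is a sum of $R$ products, with $S$ connected and $c\ne0$. By (ii) and Lemma 2.3, the tensors $\tau_j=\sum_ac_a\mu_{S,a,j}$ of discretizations fill a neighborhood of $0$ in $\mathbb R^{[k-1]^S}$.

If $|S|=1$, the combination of conditional laws is the zero measure. So $\tau=0$ always, a contradiction.

If $|S|\ge2$, write each $1\{q_v=y\}-1/k$ as an element of $\mathcal U$ plus a constant. Removing the constants one variable at a time shows that $\tau$ is a sum of at most $R+|S|$ products. Such tensors form a semialgebraic set of dimension at most $2(R+|S|)(k-1)^{|S|-1}$. For large $k$ this is less than $(k-1)^{|S|}$, a contradiction. ∎

### B.3. Proof of Theorem 3.3

**Case (a).** Let $S$ be connected, $A=\mathrm{an}(S)$, and $T=\sum_ac_aT_{S,a}$ with $c_{a^*}=1$ for some $a^*$. Then $T(f)=\mathbb E[\gamma(\mathbf L)\prod_{v\in S}f_v(X_v)]$, where $\gamma=c_a/\mathbb P(a)$ on the event $L_{\Lambda(S)}=a$. Fix $N\ge1$ and $\epsilon>0$. We show that $T$ approximately restricts to the diagonal tensor of size $N$.

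*Construction.* For each $u\in A\setminus S$, choose a child $\mathrm{ch}(u)\in A$. For $v\in A$ in increasing order, we choose $w_v\in\mathcal U$ and a partition $B_v^1,\dots,B_v^N$ of $\mathbb R$ into finite unions of intervals. We require, for every $i$,

$$\big\|\mathbb E[(w_v1_{B_v^i})(X_v)\mid Pa(X_v)]-h_v^i\big\|_1\le\frac{\epsilon}{\prod_{u\in A,\,u<v}\max(1,\|w_u\|_\infty)},\tag{2}$$

where

$$h_v^i=1\{L_{\mathrm{lp}(v)}=a^*_{\mathrm{lp}(v)}\}\prod_{u\in\mathrm{pa}(v)}1_{B_u^i}(X_u)\prod_{u:\,\mathrm{ch}(u)=v}w_u(X_u).$$

By completeness and the Hahn–Banach theorem, the functions $\mathbb E[g(X_v)\mid Pa(X_v)]$, $g\in\mathcal U$, are dense in $L^1$ of the law of the parents. Choose $g^i$ whose conditional expectation is within half the tolerance of $h_v^i$.

Cut $[-M,M)$ into intervals of length $1/M$ and assign them cyclically to the $B_v^i$. Give the rest of $\mathbb R$ to $B_v^1$, and set $w_v=Ng^i$ on $B_v^i$. As $M\to\infty$, $N1_{B_v^i}\to1$ weak-* in $L^\infty$. Since $X_v$ has a conditional density, bounded convergence gives (2) for large $M$.

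*Evaluation.* Put $f_v^i=w_v1_{B_v^i}$ for $v\in S$. For $i\in[N]^S$, evaluate $T(f^i)$ by eliminating the variables of $A$ in decreasing order.

When $v$ is reached, the factors involving $X_v$ are $w_v$, exactly once, and indicators of the sets $B_v^{i_s}$ for all $s\in S$ with $v\in\mathrm{an}(s)$. If two of these labels differ, the product is zero. Otherwise, the Markov property and (2) let us replace these factors by the corresponding $h_v$, with error at most $\epsilon\|\gamma\|_\infty$.

Since $S$ is connected, no labels conflict exactly when all $i_s$ are equal. In that case the final value is $c_{a^*}=1$. Hence

$$\big|T(f^i)-1\{\text{all }i_s\text{ are equal}\}\big|\le n\epsilon\|\gamma\|_\infty .$$

*Conclusion.* For $|S|=1$, this gives $T\ne0$. For $|S|\ge2$, suppose $T$ is a sum of $R$ products, and take $N=2R+1$. The polynomial $P_\epsilon(z)=\sum_iT(f^i)\prod_{v\in S}z_{i_v}$ is a sum of $R$ products of two homogeneous polynomials of positive degree. These $2R$ factors have a common zero on the unit sphere of $\mathbb C^N$, and $\nabla P_\epsilon$ vanishes there. As $\epsilon\to0$, $P_\epsilon$ tends to $z_1^{|S|}+\dots+z_N^{|S|}$, whose gradient has no zero on that compact sphere. This is a contradiction.

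**Case (b).** Extend differentiation to a linear operator on all functions $\mathbb R\to\mathbb R$. Applying it in one variable preserves decomposability. Applying it in each variable in turn takes a Gaussian distribution function to its density. So it suffices to treat densities.

For connected $S$, the densities of $X_S$ given $a\in\Omega_S$ are nonzero multiples of

$$g_{K,b}(x)=\exp(-\tfrac12x^\top Kx+b^\top x),$$

with distinct pairs $(K,b)$. The graph of nonzero entries of each $K$ is connected, since otherwise the covariance matrix would be block diagonal. We show by induction on $|S|$ that all $g_{K,b}$ with symmetric, connected $K$ are independent modulo decomposable functions.

*A single $g_{K,b}$ is not decomposable.* This is clear for $|S|=1$. Otherwise, choose $v$ whose removal leaves the graph connected. The slices $x_v=t$ have a common quadratic part and distinct linear parts. By induction, they span an infinite-dimensional space modulo decomposable functions on $\mathbb R^{S\setminus v}$. For a decomposable function this span is finite-dimensional, because only terms with the split $\{v\}\mid S\setminus v$ contribute.

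*Reduction to a single term.* Suppose a nontrivial combination $F$ is decomposable. The operator $U_{K,h}F(x)=e^{h^\top Kx}F(x+h)$ preserves decomposability, and

$$U_{K,h}\,g_{K',b}=e^{\,b^\top h-h^\top K'h/2}\,g_{K',\,b+(K-K')h}.$$

If several matrices occur in $F$, let $K$ be one of them. Choose $h$ with $(K-K')h\ne0$ for all the others. The terms with matrix $K$ are eigenfunctions, so some nonzero polynomial in $U_{K,h}$ removes them. This polynomial leaves a nontrivial combination for every other $K'$. Indeed, its top power, applied to a term maximizing $b^\top(K-K')h$, gives a term that cannot cancel.

Repeating this step leaves one matrix $K$. Now choose $h$ so that the numbers $b^\top h$ are distinct. A polynomial in $U_{K,h}$ isolates a single term, which would be decomposable. This is a contradiction. ∎

### B.4. Proof of Theorem 4.1

Consider discrete networks on $\mathcal G$ with the given $\mathbb P(\mathbf L)$ and $k$ states per observed variable. Their tables are admissible, and almost all have conditional matrices of full rank. By Theorem 3.4, it suffices to show that almost all are faithful. For empty $\mathbf L$, this is Meek's (1995) theorem. In general an argument is needed, because $\mathbb P(\mathbf L)$ is fixed.

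Fix disjoint sets $A,B,C$ of vertices with $A$ and $B$ d-connected given $C$. They are conditionally dependent in the model. Dependence is open in total variation, so they are also dependent in some grid model. Its cell indices form an $M$-state network with the same dependence.

Parametrize $M$-state networks by the conditional probabilities of the states $1,\dots,M-1$. Some polynomial

$$\mathbb P(a,b,c)\,\mathbb P(c)-\mathbb P(a,c)\,\mathbb P(b,c)$$

in these parameters is nonzero. It has degree at most two in the parameters of each variable. Choose one of its monomials and set all parameters not occurring in it to zero. Give the remaining parameters small positive values at which the polynomial is nonzero.

Each observed variable now takes at most three values, and the dependence persists. So for $k\ge3$ the dependence holds in some $k$-state network, and therefore outside a proper algebraic subset of the parameters. There are finitely many triples $(A,B,C)$. ∎

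### B.5. Proof of Theorem 4.3

Here we allow arbitrary bin numbers $k_v\ge1$. Let $\Theta$ be the affine space of real arrays $\theta_v(c\mid c_{\mathrm{pa}(v)},l_{\mathrm{lp}(v)})$ that sum to one over $c\in[M]$. Grid models correspond to a full-dimensional polytope in $\Theta$.

For a fixed discretization, let $\varphi_v^y(c)$ be the fraction of cell $c$ that lies in bin $y$, minus $1/k_v$. Set $\varphi_v^0=1$, and set $j_v=0$ for $v\notin S$. Then

$$\mu_{S,a,j}(\theta)=\sum_{c\in[M]^{\mathrm{an}(S)}}\ \prod_{v\in\mathrm{an}(S)}\theta_v(c_v\mid c_{\mathrm{pa}(v)},a_{\mathrm{lp}(v)})\,\varphi_v^{j_v}(c_v).\tag{3}$$

**Lemma B.2.** *If every bin contains at least $2^nD$ whole cells, then every fiber of $\mu:\Theta\to\mathbb R^D$ has dimension at most $\dim\Theta-D$.*

*Proof.* Fix $\iota=(S,a,j)$ and put $A=\mathrm{an}(S)$. For $v\in A$, let $C_v$ be its children in $A$. Reserve whole cells of $X_v$ indexed by $(y,s)\in[k_v]\times\{0,1\}^{C_v}$, with cell $(y,s)$ inside bin $y$. Use disjoint cells for different $\iota$. For $w\in C_v$, let $\sigma_{vw}$ equal $s_w$ on these cells and $0$ elsewhere.

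The functions $\varphi_v^y\prod_{w\in W}\sigma_{vw}$, for $0\le y<k_v$ and $W\subseteq C_v$, form a basis of the functions on the reserved cells. Let $\xi_v$ be the signed measure on those cells that is dual to the basis element $(y,W)=(j_v,C_v)$. It has total mass zero, because $v\in S$ or $C_v\ne\emptyset$. So

$$\delta_v^\iota(c\mid c_{\mathrm{pa}(v)},l_{\mathrm{lp}(v)})=\xi_v(c)\prod_{u\in\mathrm{pa}(v)}\sigma_{uv}(c_u)\;1\{l_{\mathrm{lp}(v)}=a_{\mathrm{lp}(v)}\},$$

with $\delta_v^\iota=0$ for $v\notin A$, is a direction in $\Theta$.

Substitute $\theta+\sum_\iota t_\iota\delta^\iota$ into (3) for an index $\iota'=(S',a',j')$, and put $A'=\mathrm{an}(S')$. A term of top degree $|A'|$ in $t$ selects one $\iota$ for each $v\in A'$. Since reserved cells are disjoint, a nonzero term selects the same $\iota$ at both ends of each edge. The subgraph on $A'$ is connected, so a single $\iota=(S,a,j)$ is selected, and $A'\subseteq A$. The coefficient is

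$$1\{a=a'\text{ on }\Lambda(S')\}\prod_{v\in A'}\xi_v\Big(\varphi_v^{j'_v}\prod_{w\in C_v\cap A'}\sigma_{vw}\Big).$$

It vanishes unless $j'_v=j_v$ and $C_v\subseteq A'$ for all $v\in A'$. In that case $A'$ is closed under parents and children within the connected graph on $A$, so $A'=A$. A nonzero coefficient thus forces $\iota=\iota'$, and it then equals $1$. Therefore

$$\mu_{\iota'}=t_{\iota'}^{|A'|}+\text{terms of lower total degree in }t.$$

A system $\mu=\text{const}$ of this shape has finitely many solutions $t$, because its quotient ring is spanned by finitely many monomials. So the $\delta^\iota$ span a $D$-dimensional space, and every fiber meets each translate of that space in a finite set. ∎

**Lemma B.3.** *Let $Z\subseteq\mathbb R^D$ be compact and semialgebraic, and let $N+\dim Z<D$. In a typical model, no discretization with nonempty bins and at most $N$ cut points has its moment vector in $Z$.*

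*Proof.* Fix $\eta>0$. The discretizations with at most $N$ cut points and all bins of length at least $\eta$ are parametrized by finitely many compact polytopes of dimension at most $N$. Moments are jointly continuous in the model and the cut points. So the set $E_\eta$ of models in which one of these discretizations has moments in $Z$ is closed.

For large $M$, Lemma B.2 applies to all these discretizations. The pairs $(\theta,q)$ with moments in $Z$ form a semialgebraic set of dimension at most

$$N+\dim Z+\dim\Theta-D<\dim\Theta.$$

Almost all grid models therefore avoid $E_\eta$, so $E_\eta$ is nowhere dense. Take the union over $\eta=1,\frac12,\frac13,\dots$. ∎

**Proof of (i).** Apply Lemma B.3 to the set $Z$ of moment vectors of discrete networks on $\mathcal G$. It is compact and semialgebraic, of dimension at most $d$.

**Proof of (ii).** A *product table* is a product of positive laws with rational entries, constant in $l$. There are countably many. Applying Lemma B.3 to each shows that a typical model has this property:

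$(*)$ *No product table on $\prod_v[k_v]$ is attained with fewer than $D(k_1,\dots,k_n)$ cut points.*

Fix such a model. Call a product table *good* if every admissible table sufficiently close to it is attained with at most $D(k_1,\dots,k_n)$ cut points. The table with all $k_v=1$ is good.

Let $\pi$ be good. Obtain $\pi'$ by splitting one label of one variable $v$ into $p$ equally likely labels, where $p$ is prime. We show that $\pi'$ is good. This suffices, because finitely many such splits reach the uniform table on $[k]^n$. Write $D_0$ and $D_1$ for the moment counts before and after the split. Then

$$D_1-D_0=r:=(p-1)N,\qquad N=\sum_{S\ni v\text{ connected}}|\Omega_S|\prod_{u\in S\setminus v}(k_u-1).$$

*Step 1: the test map.* Let $Q'$ be admissible and close to $\pi'$. Merging the $p$ labels gives an admissible table close to $\pi$. It is attained by some $q$ with at most $D_0$ cut points. Let $B$ be the bin to be split. Consider the $N$ signed measures

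$$\nu_i(\cdot)=\mathbb E\Big[1\{X_v\in\cdot\}\prod_{u\in S\setminus v}\big(1\{\tilde X_u=j_u\}-1/k_u\big)\,\Big|\,a\Big],\qquad i=(S,a,j_{S\setminus v}).$$

Let $J_r$ be the join of $r+1$ copies of $\mathbb Z_p$. A point of $J_r$ divides $B$, from left to right, into $r+1$ pieces with given fractions of its length, and labels each piece by an element of $\mathbb Z_p$. This adds at most $r$ cut points and defines parts $B_g$, $g\in\mathbb Z_p$. Put

$$\Psi=\big(\nu_i(B_g)-\nu_i(B)/p\big)_{i,g}.$$

The map $\Psi$ is continuous and $\mathbb Z_p$-equivariant. It takes values in the $r$-dimensional space $W$ of arrays with zero sum over $g$.

The table of $q$ and the value of $\Psi$ determine the refined moments, and hence the refined table, continuously. So $Q'$ is attained if $\Psi$ takes a specific value $\tau\in W$. Moreover, $\tau\to0$ as $Q'\to\pi'$.

*Step 2: a covering property.* Let $J_{r-1}\subset J_r$ be the set where the last piece is empty. We claim that if $|\Psi|>|\tau|$ on $J_{r-1}$, then $\Psi$ takes the value $\tau$.

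The space $J_r$ consists of $p$ cones over $J_{r-1}$, which $\mathbb Z_p$ permutes. If $\Psi$ missed $\tau$, then $\Psi-\tau$ restricted to $J_{r-1}$ would be null-homotopic in $W\setminus\{0\}$. So would $\Psi$, through the homotopy $\Psi-s\tau$. Extend $\Psi|_{J_{r-1}}$ over one cone without zeros, and over the other cones by equivariance.

Normalizing gives an equivariant map from the $(r-1)$-connected space $J_r$ to the $(r-1)$-dimensional unit sphere of $W$. Both actions are free, since $p$ is prime. Dold's (1983) theorem states that no such map exists. This proves the claim.

*Step 3: compactness.* If $\pi'$ is not good, there are admissible tables $Q'\to\pi'$ that are not attained with $D_1$ cut points. By Step 2, each has a point of $J_{r-1}$ with $|\Psi|\le|\tau|\to0$. These points give discretizations with at most $D_1-1$ cut points whose tables tend to $\pi'$. Along a subsequence, the label patterns are constant and the cut points converge. The limit attains $\pi'$ with fewer than $D_1$ cut points, contradicting $(*)$.

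This proves the upper bound in (ii), and $(*)$ gives the statement about the uniform table. The last sentence of the theorem follows from Theorem 3.4 and the argument of B.4. ∎
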